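\documentclass[runningheads,a4paper]{llncs}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathcal{OPT}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\mainmatter

\title{Scheduling Identical Machines with Capacity Constraints: An Approximation Scheme with Exponent Linear in $1/\eps$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Scheduling Identical Machines with Capacity Constraints}
\institute{}

\maketitle

\begin{abstract}
An instance of Scheduling Machines with Capacity Constraints consists of $M$ jobs and $k$ identical machines, where machine $i$ accepts no more than $m_i$ jobs. The objective is the makespan. Zhang, Wang, Liu and Liu approximated this problem within a factor of $3$, and Chen, Jansen, Luo and Zhang later found an efficient approximation scheme. We give a deterministic $(1+\eps)$-approximation algorithm that runs in time $2^{O(1/\eps)}+|I|^{O(1)}$, where $|I|$ is the input length. The capacities are arbitrary and are never exceeded. By a known lower bound, the exponent cannot be reduced to $(1/\eps)^{1-\delta}$ for any fixed $\delta>0$ unless the Satisfiability Hypothesis fails.
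\end{abstract}

\section{Introduction}

The subject of this paper is Scheduling Machines with Capacity Constraints (SMCC). Jobs of lengths $t_1,\dots,t_M$ have to be distributed over $k$ identical machines so that machine $i$ receives at most $m_i$ of them. The length of a machine is the total length of its jobs, and we minimize the largest machine length, the makespan.

Without capacities this is the strongly $\mathbf{NP}$-hard problem $P\|C_{\max}$. Hochbaum and Shmoys \cite{HS} found a polynomial-time approximation scheme for it. Alon et al.\ \cite{AAWY} found an \emph{efficient} one (EPTAS), that is, one with running time $f(1/\eps)|I|^{O(1)}$. The function $f$ was brought down to $2^{O(\eps^{-1}\log^4(1/\eps))}$ by Jansen, Klein and Verschae \cite{JKV}, and further in \cite{JR,BDJR}. The best bound we know in the literature is $2^{O(\eps^{-1}\log(1/\eps))}$, due to Jansen \cite{Jan}, who asks whether $2^{O(1/\eps)}$ is possible. In the other direction, a reduction of Chen, Jansen and Zhang \cite{CJZ} excludes time $2^{O((1/\eps)^{1-\delta})}+|I|^{O(1)}$ for every fixed $\delta>0$. Their statement assumed the Exponential Time Hypothesis, which has since been refuted (see \cite{SH}). It remains valid under the Satisfiability Hypothesis \cite[Section 13]{Jan}, which says that for no fixed $\delta>0$ can 3-SAT formulas of size $S$ be decided in time $2^{O(S^{1-\delta})}$.

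With capacities, Woeginger \cite{Woe} obtained a fully polynomial scheme for two machines, and Babel, Kellerer and Kotov \cite{BKK} obtained the ratio $4/3$ when all $m_i$ are equal. For general SMCC, Zhang, Wang, Liu and Liu \cite{ZWLL} reached the ratio $3$ by iterative rounding. Saha and Srinivasan \cite{SS} lowered it to $2$, even on unrelated machines, and Kellerer and Kotov \cite{KK} to $3/2$. The strongest earlier result, and the one closest to ours, is the EPTAS of Chen, Jansen, Luo and Zhang \cite{CJLZ}.

We prove that SMCC with arbitrary capacities has a deterministic $(1+\eps)$-approximation algorithm with running time
\[
  2^{O(1/\eps)}+|I|^{O(1)}
\]
(Theorem \ref{thm:main}). Since $P\|C_{\max}$ is the case $m_i=M$, the lower bound above applies to SMCC. Under the Satisfiability Hypothesis, the power of $1/\eps$ in our exponent is therefore optimal. The dependence on $\eps$ is also smaller than that of the schemes cited above for the problem without capacities.

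Capacities are difficult because short jobs cannot be merged or added greedily at the end: each of them uses a unit of capacity. Moreover, even after geometric rounding, the number of different capacities is not bounded in terms of $\eps$. Our main step removes the large capacities. On each machine we put all but $O(1/\eps)$ of the jobs into a \emph{container} of short jobs. We show that the lengths of all containers together can be described, accurately enough, by $O(1/\eps+\log k)$ bits. Once these bits are guessed, only $O(1/\eps)$ machine types remain. The resulting integer program has $O(1/\eps)$ equations and a larger number of inequalities that tolerate a small relative error. We solve it one binary digit at a time, keeping track of only a few inequalities at each digit.

Several ingredients are borrowed. Assigning slots instead of jobs, recording their average sizes, and rounding by swaps are ideas of Buchem, Rohwedder, Vredeveld and Wiese \cite{BRVW}. Our exchange argument combines the support bound of Eisenbrand and Shmonin \cite{ES} with Beck's partial colouring \cite{Beck}. Dynamic programs that repeatedly halve a right-hand side were developed by Jansen and Rohwedder \cite{JR}. Jansen \cite{Jan} also enforces only some constraints in each state; he selects them by job size, and we select them by right-hand side. Lemma \ref{lem:thresholds} is a variant of the classical approximation of a convex function within $\eta$ by $O(\eta^{-1/2})$ chords. We prove everything that the algorithm needs.

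Section \ref{sec:prelim} states the problem as an integer program and defines our relaxation. Section \ref{sec:tech} develops the tools. Section \ref{sec:alg} assembles the algorithm and proves its ratio and running time.

\section{Preliminary}\label{sec:prelim}

The input $I$ lists positive integers $m_1,\dots,m_k$ and non-negative integers $t_1,\dots,t_M$, with $M\le\sum_i m_i$. We write $\OPT$ for the value of the program
\begin{equation*}
  \begin{array}{rll}
    \mbox{minimize } & T &\\
    \mbox{subject to } & \sum_{j}x_{ij}t_j\le T,\quad \sum_j x_{ij}\le m_i \quad & 1\le i\le k\\
    & \sum_i x_{ij}=1 & 1\le j\le M\\
    & x_{ij}\in\{0,1\} & 1\le i\le k,\ 1\le j\le M.
  \end{array}
\end{equation*}
A \emph{schedule} always obeys the capacities. We first replace each $m_i$ by $\min\{m_i,M\}$ and then add jobs of length zero until $M=\sum_i m_i$. This preserves $\OPT$ and increases the input length only polynomially. Now every schedule puts exactly $m_i$ jobs on machine $i$. We number the machines so that $m_1\ge\dots\ge m_k$.

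We write $u^+=\max\{u,0\}$. Logarithms are binary, and all constants hidden in $O(\cdot)$ are absolute.

Fix $0<\eps\le1$ and let $d=\lceil 21/\eps\rceil$. Given a positive integer $T\ge\max_j t_j$, we multiply all lengths by $d/T$, so that they lie in $[0,d]$. As in \cite{HS}, it suffices to design a test that either fails or returns a schedule of makespan at most $d+21$, and that does not fail when makespan $d$ is achievable. Lengths are scaled in this way until the proof of Theorem \ref{thm:main}.

For $1\le s\le d+1$, \emph{class} $s$ is the set $J_s=\{j : s-1\le t_j<s\}$. The \emph{residual} of $j\in J_s$ is $r_j=t_j-(s-1)\in[0,1)$. Put
\[
  G_s(\lambda)=\sum_{j\in J_s}(\lambda-r_j)^+\qquad(0\le\lambda\le1).
\]
Our relaxation is a form of the slot relaxation of \cite{BRVW}.

\begin{definition}
A \emph{plan} gives each machine $i$ exactly $m_i$ \emph{slots}. Each slot has a class $s$ and a rational \emph{allowance} $a\ge0$, and its \emph{nominal length} is $s-1+a$. The nominal length of a machine is the sum over its slots. The plan is \emph{feasible} if, for every $s$, it has $|J_s|$ slots of class $s$ and
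\begin{equation}\label{eq:plan}
  \sum_{\text{slots of class }s}(\lambda-a)^+\le G_s(\lambda)\qquad\text{for all }\lambda\in[0,1].
\end{equation}
\end{definition}

\section{Techniques}\label{sec:tech}

We need four tools: a rounding procedure for plans, a short list of candidates for the container lengths, a sparse replacement for the inequalities \eqref{eq:plan}, and a solver for the integer programs that result.

The first is essentially the rounding lemma of \cite{BRVW}. We include a short proof that uses distance labels.

\begin{lemma}\label{lem:round}
Given a feasible plan in which machine $i$ has nominal length $L_i$, one can find in polynomial time a schedule in which machine $i$ has length at most $L_i+1$.
\end{lemma}
\begin{proof}
Put each job into its own slot of the same class, in any way. Call a set $S$ of machines \emph{closed} if no job on $S$ is longer than a job of the same class outside $S$. We claim that a closed set has total length at most $\sum_{i\in S}L_i$. Take a class $s$ that occurs on $S$, and let $\lambda$ be its largest residual there. By \eqref{eq:plan},
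\[
  \sum_{\text{slots of class $s$ on }S}(\lambda-a)\le G_s(\lambda)=\sum_{j\in J_s\text{ on }S}(\lambda-r_j).
\]
The two sums have equally many terms, so the residuals add up to at most the allowances. Summing over $s$ proves the claim.

Give every machine a label, initially $0$, and let $h(j)$ be the label of the machine that holds job $j$. We maintain two invariants.
\begin{enumerate}
\item[(a)] A machine $i$ with positive label has length more than $L_i$.
\item[(b)] If $j,j'$ are in the same class and $t_j>t_{j'}$, then $h(j)\le h(j')+1$.
\end{enumerate}
While some machine $i$ has length more than $L_i+1$, do the following. Let $h$ be its label. If there are a job $j$ on $i$ and a shorter job $j'$ of the same class with $h(j')=h-1$, swap them. Otherwise raise the label of $i$ by one.

Raising a label in this situation preserves both invariants. A swap shortens $i$ by less than $1$ and lengthens the other machine, so it preserves (a). Before the swap, every job of the class that is longer than $j$ is also longer than $j'$, and so has label at most $h$. Every job of the class that is shorter than $j'$ is also shorter than $j$, and so has label at least $h-1$. Hence the swap preserves (b).

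Suppose that some label $h\ge0$ is unused while a larger one is used. By (b), the machines with labels above $h$ form a closed set, which contradicts (a) and the claim. So all labels stay below $k$, and there are at most $k^2$ raises. Number the jobs by non-decreasing length. The potential $\sum_j j\,h(j)$ starts at zero, grows by at most $M^2$ in a raise, and drops by at least $1$ in a swap. Thus there are at most $k^2M^2$ swaps.
\qed
\end{proof}

The next lemma handles the large capacities. Think of $w$ containers, where container $i$ must hold $n_i$ jobs and has \emph{room} $q_i$ for their total length. If its slots share the room equally, the containers contribute
\[
  \Phi_q(\lambda)=\sum_{i=1}^w(\lambda n_i-q_i)^+
\]
to the left side of \eqref{eq:plan}. There are $\binom{w+d}{d}$ non-increasing vectors in $\{0,\dots,d\}^w$, which is too many to try. A much shorter list is enough.

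\begin{lemma}\label{lem:net}
Given integers $n_1\ge\dots\ge n_w\ge1$, one can list a set $\mathcal Q\subseteq\{0,\dots,d+9\}^w$, in time $2^{O(d)}$ times a polynomial in the input length, with the following property. For every non-increasing $q\in\{0,\dots,d\}^w$ there is $\hat q\in\mathcal Q$ such that $\hat q_i\le q_i+9$ for all $i$ and $\Phi_{\hat q}(\lambda)\le\Phi_q(\lambda)$ for all $\lambda\ge0$.
\end{lemma}
\begin{proof}
We may assume $w\ge1$. Let $p_i=q_i+9$. Say that $i$ \emph{pays at} $\lambda$ if $p_i<\lambda n_i+1$. An index that pays at $\lambda$ also pays at all larger values. Let $\pi(\lambda)$ be the number of indices that pay at $\lambda$. Each of them has $\lambda n_i-q_i>8$, so
\[
  \Phi_p(\lambda)\le\Phi_q(\lambda)-8\pi(\lambda).
\]
We shall write a message of $O(d+\log w)$ bits from which a reader who knows only $d$ and the $n_i$ can compute a vector $\hat q\le p$ with
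\begin{equation}\label{eq:goal}
  \Phi_{\hat q}(\lambda)\le\Phi_p(\lambda)+8\pi(\lambda)\qquad\text{for all }\lambda\ge0.
\end{equation}
The set $\mathcal Q$ is then obtained by decoding all bit strings up to that length and discarding the malformed ones. We use repeatedly that a monotone sequence of $\alpha$ integers, taken from a known range of $\beta$ consecutive integers, can be sent in $\alpha+\beta$ bits by writing its increments in unary.

For a \emph{level} $x\in\{0,\dots,d+8\}$, let $N_x=|\{i:p_i>x\}|$. Thus $p_i>x$ if and only if $i\le N_x$, and $N_x$ is non-increasing in $x$. The message locates the numbers $N_x$ approximately. It has five parts.

\smallskip\noindent\emph{Part 1.} Send the bit length of every $N_x$, where $0$ has bit length $0$. This takes $O(d+\log w)$ bits and determines $N_x$ whenever $N_x\le1$. For $j\ge1$, let \emph{block} $j$ consist of the levels with $2^j\le N_x<2^{j+1}$. The reader now knows $P_j=|\{x:N_x\ge2^j\}|$ for all $j\ge0$, and $P_j=p_{2^j}$ when $2^j\le w$. Block $j$ consists of the $h_j=P_j-P_{j+1}$ levels with $P_{j+1}\le x<P_j$. From now on we consider only non-empty blocks. Put $\lambda_j=P_{j-1}/n_{2^j}$. For $2^{j-1}\le i<2^j$ we have $p_i\le P_{j-1}\le\lambda_jn_i$, so
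\begin{equation}\label{eq:prefix}
  \pi(\lambda_j)\ge2^{j-1}.
\end{equation}

\smallskip\noindent\emph{Part 2.} For each block $j$ and each of its levels $x$, send $\lfloor h_j(N_x-2^j)/2^j\rfloor$. Within the block these numbers form a monotone sequence in $\{0,\dots,h_j-1\}$, so the total cost is $O(d)$ bits. They place $N_x$ in a half-open interval of length $2^j/h_j$.

\smallskip\noindent\emph{Part 3.} For each block $j$, divide the indices $i\le w$ with $2^j\le i<2^{j+1}$ into \emph{cells} according to the value of
\[
  \gamma(i)=\max\{\lfloor\lambda_jn_i\rfloor,\ P_{j+1}-1\}\in[P_{j+1}-1,\,P_{j-1}].
\]
The cells of all blocks are disjoint intervals, and the reader can compute them. Send $\gamma(N_x)$ for each level $x$ of the block. This sequence is monotone, so the total cost is at most $\sum_j(h_j+P_{j-1}-P_{j+1}+2)=O(d)$ bits. The reader learns the cell $Z_x$ that contains $N_x$.

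Let $\kappa_x=x/\max_{i\in Z_x}n_i$ and $U_x=\{i\in Z_x:i>N_x\}$. Call a level $x$ of block $j$ \emph{critical} if $\kappa_x<\lambda_j$. We claim that
\begin{equation}\label{eq:pay}
  \text{if $x$ is critical, then every index in $U_x$ pays at $\kappa_x$.}
\end{equation}
Let $\bar n=\max_{i\in Z_x}n_i$. Since $\lambda_j\bar n>x\ge P_{j+1}$, the value of $\gamma$ on $Z_x$ is at least $P_{j+1}$. Hence $\lfloor\lambda_jn_i\rfloor$ is constant on $Z_x$, and $\kappa_x(\bar n-n_i)\le\lambda_j(\bar n-n_i)<1$ there. For $i\in U_x$ this gives $p_i\le x=\kappa_x\bar n<\kappa_xn_i+1$, as claimed.

\smallskip\noindent\emph{Part 4.} For each critical level $x$, send the bit length $a_x$ of $\pi(\kappa_x)$. The reader can sort the critical levels by $\kappa_x$, and in this order $a_x$ is monotone. So the cost is $O(d+\log w)$ bits. Let $\nu_a$ be the number of critical levels with $a_x=a$.

\smallskip\noindent\emph{Part 5.} For each $a$ and each critical level $x$ with $a_x=a$, send $\lfloor\nu_a|U_x|/2^a\rfloor$. As $N_x=\max Z_x-|U_x|$, this places $N_x$ in a half-open interval of length $2^a/\nu_a$. In particular it determines $N_x$ if $a=0$.

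To bound the cost, fix $a$ and group these $\nu_a$ levels by cell. Within a group, $U_x$ grows with $x$. The last sets of the different groups are disjoint. By \eqref{eq:pay}, all their members pay at the largest $\kappa_x$ with $a_x=a$, so their sizes add up to less than $2^a$. Hence the last numbers sent for the groups add up to less than $\nu_a$. Unary increments within each group therefore cost at most $2\nu_a$ bits for this $a$, and $O(d)$ bits in all.

\smallskip\noindent\emph{Decoding.} Let $N'_x=N_x$ if $N_x\le1$. Otherwise let $N'_x$ be the least integer that lies in the interval of Part 2, in $Z_x$ and, if $x$ is critical, in the interval of Part 5. Then $N'_x\le N_x$. Define
\[
  \hat q_i=\max\bigl(\{0\}\cup\{x+1:i\le N'_x\}\bigr).
\]
We have $\hat q_i\le p_i$, and $\hat q_i\le x<p_i$ implies $N'_x<i\le N_x$. Lowering room $i$ from $x+1$ to $x$ increases $\Phi(\lambda)$ by at most $1$, and does not increase it unless $x<\lambda n_i$. Therefore
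\begin{equation}\label{eq:loss}
  \Phi_{\hat q}(\lambda)-\Phi_p(\lambda)\le\sum_x\bigl|\{i:N'_x<i\le N_x,\ x<\lambda n_i\}\bigr|.
\end{equation}

First consider the blocks with $\lambda_j\le\lambda$. If there are any, let $j^*$ be the largest. By Part 2, block $j$ contributes at most $2^j$ to \eqref{eq:loss}. By \eqref{eq:prefix}, these blocks together contribute at most $2^{j^*+1}\le4\pi(\lambda)$.

Every other level $x$ that contributes lies in a block with $\lambda<\lambda_j$. The indices counted for it belong to $Z_x$, so $\kappa_x<\lambda$ and $x$ is critical. Also $a_x\ge1$, because $N'_x<N_x$. If there are such levels, let $a^*$ be the largest of their values $a_x$. Then $2^{a^*-1}\le\pi(\lambda)$. By Part 5, these levels together contribute at most $\sum_{a=1}^{a^*}2^a\le4\pi(\lambda)$. This proves \eqref{eq:goal}.
\qed
\end{proof}

We now replace the continuum of inequalities \eqref{eq:plan} by finitely many. What matters later is that few of them have right-hand sides of a similar magnitude.

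\begin{lemma}\label{lem:thresholds}
Let $R\ge1$ be an integer. Let $H\ge0$ be a continuous piecewise linear function on $[0,1]$ with $H(0)=0$, given by its rational breakpoints and values. In time polynomial in $R$ and the input length, one can compute a set $\Lambda\subseteq\{0,\dots,R\}$ and rationals $g(v)\ge0$, $v\in\Lambda$, with the following properties, where $Z$ is any finite multiset of integers from $\{0,\dots,R\}$.
\begin{enumerate}
\item[(i)] For all $\alpha>0$ and $Y\ge1$, only $O(\sqrt R\log(2RY))$ elements $v\in\Lambda$ have $\alpha\le g(v)\le\alpha Y$.
\item[(ii)] If $\sum_{z\in Z}(\lambda-z/R)^+\le H(\lambda)$ on $[0,1]$, then $\sum_{z\in Z}(v-z)^+\le g(v)$ on $\Lambda$.
\item[(iii)] If $\sum_{z\in Z}(v-z)^+\le(1+2/R)g(v)$ on $\Lambda$, then $\sum_{z\in Z}(\lambda-(z+4)/R)^+\le H(\lambda)$ on $[0,1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $v=0,\dots,R$ let $f(v)=R\min\{H(\lambda):v/R\le\lambda\le1\}$. Let $g$ be the lower convex envelope of the points $(v,f(v))$. Then $g\ge0$ and $g(0)=0$, so the slopes $\sigma_v=g(v)-g(v-1)$ are non-negative and non-decreasing. Put $W=\lceil\sqrt R\,\rceil$. The first element of $\Lambda$ is $0$. The successor of an element $v<R$ is the largest $v'\le\min\{v+W,R\}$ with $\sigma_{v'}\le(1+1/W)\sigma_{v+1}$. Note that $v'>v$.

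(i) The elements in question are consecutive elements $v_1<\dots<v_p$ of $\Lambda$, and they are positive. For $i<p$, convexity gives
\[
  \alpha/R\le g(v_i)/v_i\le\sigma_{v_i+1}\le g(v_{i+1})\le\alpha Y.
\]
For $i\le p-2$, either $v_{i+1}=v_i+W$ or $\sigma_{v_{i+1}+1}>(1+1/W)\sigma_{v_i+1}$. The first case occurs at most $W$ times. The second occurs at most $W\log(RY)$ times, because $(1+1/W)^W\ge2$.

(ii) The function $\Psi(\xi)=\sum_{z\in Z}(\xi-z)^+$ is convex and non-decreasing. The hypothesis says that $\Psi(R\lambda)\le RH(\lambda)$. Monotonicity gives $\Psi(v)\le f(v)$ for $v=0,\dots,R$, and convexity then gives $\Psi(v)\le g(v)$.

(iii) Let $u\in\{0,\dots,R-1\}$, and let $v\le u<v'$ with $v,v'$ consecutive in $\Lambda$. Since $u-v\le W$, the chord of $g$ between $v$ and $v'$ has value at most
\[
  g(v)+(u-v)(1+1/W)\sigma_{v+1}\le g(v)+(u-v+1)\sigma_{v+1}\le g(u+1)
\]
at $u$. As $\Psi$ is convex, $\Psi(u)\le(1+2/R)g(u+1)$. For $\xi\le R$ we have $\Psi(\xi-1)\le(1-1/R)\Psi(\xi)$, term by term. Since $(1-1/R)^2(1+2/R)\le1$, it follows that $\Psi(u-2)\le g(u+1)$.

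We have to show that $\Psi(R\lambda-4)\le RH(\lambda)$. If $R\lambda<1$, the left side is zero. Otherwise take $u=\lfloor R\lambda\rfloor-1$. Then
\[
  \Psi(R\lambda-4)\le\Psi(u-2)\le g(u+1)\le f(u+1)\le RH(\lambda).
\]
\qed
\end{proof}

The integer programs we shall meet have the following form.

\begin{definition}
Consider a program $Ax=b$, $Bx\le g$ in non-negative integer variables $x_C$. Here $A$, $B$ and $b$ are non-negative and integral, $g$ is non-negative and rational, and $A$ has no zero column. Each row $e$ of $A$ carries an integer $R_e\ge1$, and each row $\rho$ of $B$ is \emph{attached} to one row of $A$. The program is \emph{tame} if the following hold.
\begin{enumerate}
\item[(T1)] $\sum_eR_e^{3/4}=O(d)$.
\item[(T2)] Every column $C$ has $\sum_eA_{eC}/R_e\le3$, and $B_{\rho C}\le R_eA_{eC}$ whenever $\rho$ is attached to $e$.
\item[(T3)] For all $e$, $\alpha>0$ and $Y\ge1$, only $O(\sqrt{R_e}\log(2R_eY))$ rows $\rho$ attached to $e$ have $\alpha\le g_\rho\le\alpha Y$.
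\end{enumerate}
A non-negative integer vector $x$ is a \emph{$c$-relaxed solution} if $Ax=b$ and $(Bx)_\rho\le(1+c/R_e)g_\rho$ whenever $\rho$ is attached to $e$.
\end{definition}

One estimate underlies both counting arguments below.

\begin{lemma}\label{lem:count}
Assume (T1). If $\theta\ge1$ and a vector $\zeta\ge0$ satisfies $\sum_e\zeta_e/R_e\le6\theta d$, then
\[
  \sum_e\sqrt{R_e}\,\log^2\bigl(2\theta R_e(1+\zeta_e)\bigr)=O\bigl(d\log^2(2\theta)\bigr).
\]
\end{lemma}
\begin{proof}
Let $u_e=\zeta_e/(\theta R_e^{3/2})$, so that $1+\zeta_e\le\theta R_e^{3/2}(1+u_e)$. Since $\log^2(1+u)=O(u)$ for $u\ge0$, the term of $e$ is at most
\[
  2\sqrt{R_e}\bigl(\log^2(2\theta^2R_e^{5/2})+\log^2(1+u_e)\bigr)
  =O\Bigl(R_e^{3/4}\log^2(2\theta)+\frac{\zeta_e}{\theta R_e}\Bigr).
\]
Now sum over $e$.
\qed
\end{proof}

We first show that each binary digit of a solution can be made sparse.

\begin{lemma}\label{lem:sparse}
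There is an absolute constant $\theta_0\ge3$ such that every feasible tame program has a $1$-relaxed solution $\sum_{\ell\ge0}2^\ell u^{(\ell)}$ in which each $u^{(\ell)}$ is a $0/1$ vector with at most $\theta_0d$ ones.
\end{lemma}
\begin{proof}
Start with an exact solution and fix the digits in the order $\ell=0,1,\dots$. During phase $\ell$ the current vector is $x=\sum_{\ell'<\ell}2^{\ell'}u^{(\ell')}+2^\ell\bar x$, with $\bar x$ non-negative and integral. We change $\bar x$ by a sequence of exchanges, and show by induction that $x$ always remains $1$-relaxed.

Let $D$ be the set of columns where $\bar x$ is odd, and let $\theta=|D|/d$. If $\theta\le\theta_0$, set $u^{(\ell)}=\one_D$, replace $\bar x$ by $(\bar x-\one_D)/2$, and begin the next phase. Otherwise let $\zeta=A\one_D$. By (T2), $\sum_e\zeta_e/R_e\le3\theta d$. Call a row $\rho$ attached to $e$
\begin{itemize}
\item \emph{dead} if $g_\rho<2^{\ell-1}$,
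\item \emph{loose} if $g_\rho>2^\ell\bigl(\theta R_e(1+\zeta_e)\bigr)^4$,
\item \emph{watched} otherwise.
\end{itemize}
A dead row vanishes on all columns of $D$, because $2^\ell(B\bar x)_\rho\le2g_\rho<2^\ell$.

The \emph{signature} of a set $U\subseteq D$ consists of $A\one_U$ and the watched coordinates of $B\one_U$. Coordinate $e$ takes at most $1+\zeta_e$ values, and a coordinate attached to $e$ takes at most $1+R_e\zeta_e$ values. By (T3), the number of watched rows attached to $e$ is $O(\sqrt{R_e}\log(2\theta R_e(1+\zeta_e)))$. By Lemma \ref{lem:count}, there are $2^{O(d\log^2(2\theta))}$ signatures. Choose $\theta_0$ so large that this is at most $2^{\theta d/10}$ for all $\theta>\theta_0$.

Then at least $2^{0.9|D|}$ subsets share one signature. A Hamming ball of radius $|D|/4$ contains at most $2^{0.82|D|}$ subsets. So two subsets $U,V$ with the same signature differ in more than $|D|/4$ elements. Replace $\bar x$ by $\bar x+\one_U-\one_V$. This vector is non-negative and has fewer than $3|D|/4$ odd entries.

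The exchange preserves $Ax$ and all dead and watched coordinates of $Bx$. A loose coordinate $\rho$ attached to $e$ grows by at most
\[
  2^\ell R_e\zeta_e\le\frac{\sqrt{2^\ell g_\rho}}{\theta^2R_e},
\]
where the inequality follows from the definition of a loose row. Within one phase, $\theta$ shrinks by a factor of at least $4/3$ per exchange, so the values $\theta^{-2}$ add up to at most $\frac{16}{7}\theta_0^{-2}$. Row $\rho$ can be loose only in phases with $2^\ell<g_\rho$, and over these phases $\sum_\ell\sqrt{2^\ell g_\rho}\le\frac72g_\rho$. At any time, the total growth of $(Bx)_\rho$ is therefore at most $8g_\rho/(\theta_0^2R_e)\le g_\rho/R_e$. This completes the induction.

Since $A$ has no zero column, $\bar x=0$ as soon as $2^\ell>\|b\|_\infty$, and the process ends.
\qed
\end{proof}

\begin{lemma}\label{lem:solve}
There is a deterministic algorithm that, given a tame program, either fails or returns a $2$-relaxed solution. It does not fail if the program is feasible. Its running time is $2^{O(d)}$ times a polynomial in the length of the program.
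\end{lemma}
\begin{proof}
For $\rho$ attached to $e$, put $g'_\rho=(1+1/R_e)g_\rho$. We search a directed graph of \emph{states} $(\ell,X,\beta)$. Here $0\le\ell\le\lceil\log(1+\|b\|_\infty)\rceil$, and $X$ is a non-negative integer vector with
\begin{equation}\label{eq:state}
  X\equiv b\pmod{2^\ell},\qquad\sum_eX_e/R_e\le6\theta_0d\,2^\ell.
\end{equation}
A row $\rho$ attached to $e$ is \emph{awake} if $g_\rho<R_e^2X_e$. The vector $\beta$ holds an integer counter $\beta_\rho\in[0,g'_\rho/2^\ell]$ for each awake row. The initial state has $\ell=0$, $X=0$ and no awake row. There are two kinds of moves, each allowed only if its result is a state.
\begin{itemize}
\item \emph{Add column $C$.} Add $2^\ell$ times column $C$ of $A$ to $X$. Give each newly awake row the counter $\lfloor g'_\rho/2^\ell\rfloor$. Then subtract $B_{\rho C}$ from the counter of every awake row $\rho$.
\item \emph{Advance.} Increase $\ell$ by one and replace each $\beta_\rho$ by $\lfloor\beta_\rho/2\rfloor$.
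\end{itemize}
A path from the initial state defines a vector $x$ with $Ax=X$, in which each addition of $C$ contributes $2^\ell$ to $x_C$. If a state with $X=b$ is reachable, we return the vector of a path to it. Otherwise we fail.

Along a path, an awake row stays awake. Let $c_\rho$ be the part of $(Bx)_\rho$ that comes from the move that woke $\rho$ and from later moves. By induction,
\begin{equation}\label{eq:counter}
  \beta_\rho=\lfloor(g'_\rho-c_\rho)/2^\ell\rfloor.
\end{equation}
Hence $c_\rho\le g'_\rho$. As long as $\rho$ is not awake, (T2) gives $(Bx)_\rho\le R_eX_e\le g_\rho/R_e$. Adding the two parts shows that the returned vector is $2$-relaxed.

Suppose the program is feasible, and take the vectors $u^{(\ell)}$ of Lemma \ref{lem:sparse}. Add the columns of $u^{(0)}$, advance, add those of $u^{(1)}$, and so on. The congruence in \eqref{eq:state} holds throughout. So does the inequality, since its left side is at most $3\theta_0d(2^{\ell+1}-1)$. By \eqref{eq:counter}, no counter becomes negative. Thus $X=b$ is reached.

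It remains to count the states for a fixed $\ell$. By \eqref{eq:state}, $X$ is determined by $\zeta=\lfloor X/2^\ell\rfloor$, and $\sum_e\zeta_e/R_e\le6\theta_0d$. The number of such vectors $\zeta$ is at most
\[
  \exp(6\theta_0d)\prod_e\sum_{u\ge0}\exp(-u/R_e)\le\exp(6\theta_0d)\prod_e(1+R_e)=2^{O(d)},
\]
by (T1). Fix $X$. The counter of a row $\rho$ attached to $e$ can be non-zero only if $2^{\ell-1}\le g_\rho<2^\ell R_e^2(1+\zeta_e)$, and it is less than $2R_e^2(1+\zeta_e)$. By (T3) and Lemma \ref{lem:count} with $\theta=\theta_0$, there are $2^{O(d)}$ choices for $\beta$. So a breadth-first search runs within the stated time.
\qed
\end{proof}

\section{A $(1+\eps)$-approximation Algorithm}\label{sec:alg}

We now set up one tame program for each candidate vector of rooms. Two theorems relate these programs to schedules, and the algorithm follows from them.

Call machine $i$ \emph{wide} if $m_i>d$. Let $1,\dots,w$ be the wide machines, let $n_i=m_i-d$ for $i\le w$, and let $\mathcal Q$ be the list of Lemma \ref{lem:net}. If $w=0$, the list consists of the empty vector. Fix $q\in\mathcal Q$ and put $q_i=0$ for $i>w$. The \emph{type} of machine $i$ is the pair $(\min\{m_i,d\},q_i)$. At most $2d+10$ types occur, and $k_\tau$ denotes the number of machines of type $\tau$. Let
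\[
  b_1=|J_1|-\sum_{i\le w}n_i,\quad H_1=G_1-\Phi_q,\qquad b_s=|J_s|,\quad H_s=G_s\quad(s\ge2).
\]
Note that $H_s(0)=0$ for all $s$. Call $q$ \emph{admissible} if $b_1\ge0$ and $H_1\ge0$ on $[0,1]$. The second condition can be checked at the breakpoints and endpoints. For admissible $q$, apply Lemma \ref{lem:thresholds} to each $H_s$ with
\[
  R_s=\lceil d/s\rceil,
\]
and call the results $\Lambda_s$ and $g_s$.

A \emph{configuration} $C$ consists of a type $(c,\omega)$ that occurs and, for each class $s$, of integers $y_s\ge0$ and $z_s\in\{0,\dots,R_s\}$. We require $z_s=0$ when $y_s=0$, and
\begin{equation}\label{eq:conf}
  \sum_sy_s=c,\qquad\sum_ss\,y_s\le2d,\qquad\omega+\sum_sy_s\Bigl(s-1+\frac{z_s}{R_s}\Bigr)\le d+12.
\end{equation}
The middle condition implies
\begin{equation}\label{eq:weight}
  \sum_sy_s/R_s\le2.
\end{equation}
The Configuration Program $CP(q)$ has a non-negative integer variable $x_C$ for each configuration, and the constraints
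\begin{align}
  \sum_{C\text{ of type }\tau}x_C&=k_\tau&&\text{for every type }\tau,\label{eq:cp1}\\
  \sum_Cy_s(C)\,x_C&=b_s&&\text{for every class }s,\label{eq:cp2}\\
  \sum_Cy_s(C)\,(v-z_s(C))^+\,x_C&\le g_s(v)&&\text{for every class $s$ and }v\in\Lambda_s.\label{eq:cp3}
\end{align}
We give the rows \eqref{eq:cp1} the number $R_e=1$ and the row of class $s$ in \eqref{eq:cp2} the number $R_s$. The rows of class $s$ in \eqref{eq:cp3} are attached to the row of class $s$ in \eqref{eq:cp2}.

\begin{lemma}\label{lem:tame}
For admissible $q$, the program $CP(q)$ is tame and can be written down in time $2^{O(d)}|I|^{O(1)}$.
\end{lemma}
\begin{proof}
Condition (T1) holds because there are $O(d)$ types and $\sum_{s\le d+1}\lceil d/s\rceil^{3/4}=O(d)$. Every column has exactly one entry $1$ in \eqref{eq:cp1}. Together with \eqref{eq:weight} and $(v-z_s)^+\le R_s$, this gives (T2). Condition (T3) is Lemma \ref{lem:thresholds}(i). By \eqref{eq:conf}, a configuration has $y_s>0$ for at most $2\sqrt d$ classes, and each of them is described by a triple $(s,y_s,z_s)$ of integers at most $d+1$. So all configurations can be listed in time $d^{O(\sqrt d)}\le2^{O(d)}$.
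\qed
\end{proof}

The first theorem leads from schedules to programs.

\begin{theorem}\label{thm:complete}
If there is a schedule of makespan at most $d$, then some $q\in\mathcal Q$ is admissible and has $CP(q)$ feasible.
\end{theorem}
\begin{proof}
Take such a schedule. Jobs outside $J_1$ have length at least $1$, so no machine holds more than $d$ of them. A wide machine $i$ therefore holds at least $n_i$ jobs of $J_1$. Choose $n_i$ of these as its \emph{container}. On every machine, the jobs outside the container form the \emph{core}; if the machine is not wide, these are all its jobs. The core of machine $i$ has $\min\{m_i,d\}$ jobs and length at most $d$.

For $i\le w$, let $q^*_i\in\{0,\dots,d\}$ be the length of the container, rounded up. Then the length of the core plus $q^*_i$ is at most $d+1$. Since $r_j=t_j$ on $J_1$ and $u\mapsto u^+$ is monotone and subadditive,
\begin{equation}\label{eq:cont}
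  \Phi_{q^*}(\lambda)\le\sum_{j\text{ in a container}}(\lambda-r_j)^+\qquad(\lambda\ge0).
\end{equation}

Whenever $i<i'\le w$ and $q^*_i<q^*_{i'}$, exchange these two numbers and also the two cores. Both cores have $d$ jobs, and each core stays with its number, so the statements about cores remain true. The new arguments $\lambda n_i-q^*_{i'}$ and $\lambda n_{i'}-q^*_i$ lie between the two old ones and have the same sum. By convexity, $\Phi_{q^*}(\lambda)$ does not increase, so \eqref{eq:cont} remains true as well. We may thus assume that $q^*$ is non-increasing.

Lemma \ref{lem:net} gives $q\in\mathcal Q$ with $q_i\le q^*_i+9$ and $\Phi_q\le\Phi_{q^*}$. On every machine, $q_i$ plus the length of the core is at most $d+10$. The cores contain exactly $b_s$ jobs of class $s$, and by \eqref{eq:cont},
\begin{equation}\label{eq:core}
  \sum_{j\in J_s\text{ in a core}}(\lambda-r_j)^+\le H_s(\lambda)\qquad(0\le\lambda\le1).
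\end{equation}
In particular, $q$ is admissible.

We describe each machine by a configuration of its type. Let $y_s$ be the number of jobs of class $s$ in its core. If $y_s>0$, let $z_s=\lceil R_s\bar r_s\rceil$, where $\bar r_s$ is their average residual. As $s\le t_j+1$ for $j\in J_s$, we have $\sum_ss\,y_s\le2d$. By \eqref{eq:weight}, rounding the averages up adds at most $2$ to the length of the core. Hence \eqref{eq:conf} holds.

Let $x_C$ count the machines described by $C$. Then \eqref{eq:cp1} and \eqref{eq:cp2} hold. On each machine, $y_s(\lambda-z_s/R_s)^+$ is at most the sum of $(\lambda-r_j)^+$ over its core jobs of class $s$. So \eqref{eq:core} and Lemma \ref{lem:thresholds}(ii) give \eqref{eq:cp3}.
\qed
\end{proof}

The second theorem leads back, and needs only a relaxed solution.

\begin{theorem}\label{thm:sound}
Let $q\in\mathcal Q$ be admissible. From a $2$-relaxed solution $x$ of $CP(q)$ one can compute in polynomial time a schedule of makespan at most $d+21$.
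\end{theorem}
\begin{proof}
By \eqref{eq:cp1}, we can give every machine a configuration of its type so that $C$ is used $x_C$ times. For each $s$, give the machine $y_s$ slots of class $s$ with allowance $(z_s+4)/R_s$. Give each wide machine $i$ another $n_i$ slots of class $1$ with allowance $q_i/n_i$.

Machine $i$ now has $m_i$ slots, and by \eqref{eq:cp2} there are $|J_s|$ slots of class $s$. By Lemma \ref{lem:thresholds}(iii), the slots of class $s$ that come from configurations contribute at most $H_s(\lambda)$ to the left side of \eqref{eq:plan}. The additional slots of class $1$ contribute exactly $\Phi_q(\lambda)$. So the plan is feasible. By \eqref{eq:conf} and \eqref{eq:weight}, every machine has nominal length at most $d+12+4\cdot2=d+20$. Lemma \ref{lem:round} yields the schedule.
\qed
\end{proof}

Algorithm \ref{alg:test} is the test announced in Section \ref{sec:prelim}.

\begin{algorithm}
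\caption{$\mathit{Test}(T)$}\label{alg:test}
\begin{algorithmic}[1]
\REQUIRE An instance with $M=\sum_im_i$ and a positive integer $T\ge\max_jt_j$
\ENSURE A schedule of makespan at most $(1+21/d)T$, or failure
\STATE Multiply all lengths by $d/T$ and form the classes $J_s$;
\STATE List $\mathcal Q$ by Lemma \ref{lem:net};
\FORALL{admissible $q\in\mathcal Q$}
  \STATE Build $CP(q)$ and run the algorithm of Lemma \ref{lem:solve} on it;
  \IF{a $2$-relaxed solution is found}
    \RETURN the schedule of Theorem \ref{thm:sound};
  \ENDIF
\ENDFOR
\RETURN failure;
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:test}
$\mathit{Test}(T)$ runs in time $2^{O(d)}|I|^{O(1)}$. It does not fail if $T\ge\OPT$, and any schedule it returns has makespan at most $(1+21/d)T$ in the original lengths.
\end{corollary}
\begin{proof}
By Lemma \ref{lem:net}, the list $\mathcal Q$ is produced in time $2^{O(d)}|I|^{O(1)}$, which also bounds its size. By Lemmas \ref{lem:tame} and \ref{lem:solve}, each of its vectors is processed within a bound of the same form. The other claims follow from Lemma \ref{lem:solve} and Theorems \ref{thm:complete} and \ref{thm:sound}.
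\qed
\end{proof}

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, given $0<\eps\le1$ and an instance $I$ of SMCC with identical machines and arbitrary capacities, finds a schedule that obeys all capacities and has makespan at most $(1+\eps)\OPT$. Its running time is $2^{O(1/\eps)}+|I|^{O(1)}$, where the degree of the polynomial does not depend on $\eps$.
\end{theorem}
\begin{proof}
If all lengths are zero, every schedule is optimal. Otherwise run a binary search over the integers from $\max_jt_j$ to $\sum_jt_j$. The test succeeds at the upper end. So $O(|I|)$ tests find an integer $T$ such that $\mathit{Test}(T)$ succeeds and either $T=\max_jt_j$ or $\mathit{Test}(T-1)$ fails. Since $\OPT$ is an integer, Corollary \ref{cor:test} shows that $T\le\OPT$ in both cases. After the added jobs of length zero are deleted, the schedule returned by $\mathit{Test}(T)$ is a schedule for the original instance, and its makespan is at most
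\[
  (1+21/d)\,T\le(1+\eps)\OPT.
\]
The total time is $2^{O(1/\eps)}|I|^{O(1)}$. By the inequality $uv\le u^2+v^2$, this is at most $2^{O(1/\eps)}+|I|^{O(1)}$.
\qed
\end{proof}

\section{Conclusion}

We have shown that makespan on identical machines with arbitrary capacities can be approximated within $1+\eps$ in time $2^{O(1/\eps)}+|I|^{O(1)}$. Under the Satisfiability Hypothesis, no smaller fixed power of $1/\eps$ can appear in the exponent. That lower bound does not exclude a running time of $2^{o(1/\eps)}+|I|^{O(1)}$, and we do not know whether one is possible. We have not tried to optimize the polynomial term, and it remains open whether it can be made linear with the same dependence on $\eps$.

\end{document}
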